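\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ud}{\mathrm{U}_d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Minimax Rates for Multidimensional Stochastic Dominance Tests Based on Center-outward Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
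\maketitle

\begin{abstract}
Ma, Liu and Zhuang (2025) compare multivariate distributions through the average of a weight function over center-outward quantile contours (first order) and its integral over quantile regions (second order). Their root-$N$ tests concern entropic surrogates of these orders. We determine how well the orders themselves can be tested. For positive $s$-H\"older densities on a ball in $\R^d$, with any $s>0$ and $d\ge2$, the smallest detectable violation of $j$-th order dominance is $N^{-\theta_j+o(1)}$, where
\[
\theta_j=\min\Big\{\frac12,\ \frac{4s+2j}{4s+d+1},\ \frac{(s+1)(s+j)}{2s+d}\Big\},\qquad j=1,2 .
\]
The same exponent governs uniform estimation of the contribution functions. The last term is the cost of not knowing where the contour lies, and it determines the root-$N$ threshold in moderate dimensions. Above the threshold we obtain a functional central limit theorem in every dimension. The upper bounds hold on every smooth uniformly convex support. All results are for the singular spherical uniform reference measure, and no regularity of the quantile function is assumed.
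\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

On the real line, first- and second-order stochastic dominance compare quantile functions and their integrals. Both can be estimated at rate $N^{-1/2}$ as soon as the density is positive and continuous. Standard dominance tests rest on limit theorems at this rate; see, for example, \cite{BDB}.

Ma, Liu and Zhuang \cite{MLZ} define multivariate stochastic dominance (MSD) by means of the center-outward quantiles of \cite{Hallin}. The role of the quantile function is played by the mean value $\mathrm M(p)$ of a weight $\rho$, usually the Euclidean norm, on the quantile contour of order $p$. The role of the integrated quantile function is played by the integral $\mathbb M(p)$ of $\rho$ over the quantile region. Since empirical optimal transport (OT) maps converge slowly, their tests use entropic OT with a fixed regularization parameter. This restores the rate $N^{-1/2}$, but it changes the null hypothesis.

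It is then natural to ask whether the change is necessary. Slow estimation of the map does not settle the question, because $\mathrm M$ and $\mathbb M$ average the map and its errors may cancel. In which dimensions, and under how much smoothness, can the original orders be tested at rate $N^{-1/2}$? What is the best rate when they cannot?

\subsection{Existing Approaches}

Three lines of work bear on these questions.

(i) \textbf{Rates for the quantile map.} For $s$-H\"older densities and $d\ge3$, the minimax rate for OT maps in $L^2$ is $N^{-(s+1)/(2s+d)}$ \cite{HR,MBNW}. Bounds deduced from it never reach $N^{-1/2}$. The bound of \cite{MLZ} for the unregularized estimator of $\mathbb M(p)$ is also deduced from a rate for the map; it is $N^{-1/4}$ for $d\le3$ and $N^{-1/d}$ for $d\ge5$. The function $\mathbb M$ is a center-outward Kakwani function in the sense of \cite{HM}, where consistent estimators are given.

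(ii) \textbf{Linearization.} Differentiability of OT maps along smooth paths is established in \cite{GS}. The influence function of a single transport quantile has infinite variance \cite{GSWA}. Central limit theorems hold for empirical potentials \cite{GMS} and for smooth functionals of the empirical map \cite{Kono} when $d\le3$, and for linear integrals of the map over a fixed region of ranks when $d=2$ \cite{Kono}. The results of \cite{Kono} require $C^{1,\alpha}$ densities and exclude the spherical uniform reference measure. They do not cover contour averages.

(iii) \textbf{Nonlinear functionals.} Smooth integral functionals of a density have minimax exponent $\min\{1/2,4s/(4s+d)\}$ in the cases treated in \cite{BR,BM,KP}, and higher-order bias correction is developed in \cite{Nem,RLTV}. Integrals over level sets and submanifolds are studied in \cite{Qiao,CG}. A quantile contour differs from a level set in that it depends on the whole density, through a Monge--Amp\`ere equation.

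\subsection{Our Contributions}

We find the minimax exponent for both orders, in every dimension and at every smoothness:
\begin{equation}\label{eq:theta}
\theta_j=\min\Big\{\frac12,\ \frac{4s+2j}{4s+d+1},\ \frac{(s+1)(s+j)}{2s+d}\Big\}.
\end{equation}
Theorem~\ref{thm:est} gives estimators that attain it, and Theorem~\ref{thm:test} shows that no test does better. We have $\theta_j=1/2$ exactly when $s\ge s_j(d)$, where
\[
s_1(d)=\max\Big\{\frac{\sqrt{2d-3}-1}{2},\ \frac{d-3}{4}\Big\},\qquad
s_2(d)=\max\Big\{0,\ \sqrt{\frac{d-2}{2}}-1,\ \frac{d-7}{4}\Big\};
\]
see Table~\ref{tab}. For $s>s_j(d)$ our estimators satisfy a functional central limit theorem centered at the true contribution function. Root-$N$ inference on the original orders is therefore possible in every dimension, given enough smoothness. For $s<s_j(d)$ it is impossible for every procedure, including entropic ones with any choice of the regularization parameter.

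\begin{table}[h]
\centering
\begin{tabular}{c|ccccccccc}
\toprule
$d$&2&3&4&5&6&8&10&12&20\\
\midrule
$s_1(d)$&0&0.366&0.618&0.823&1&1.303&1.75&2.25&4.25\\
$s_2(d)$&0&0&0&0.225&0.414&0.732&1&1.25&3.25\\
\bottomrule
\end{tabular}
\caption{Smoothness thresholds for root-$N$ testing of first- and second-order MSD.}\label{tab}
\end{table}

The main analytic step is a bound, frequency by frequency, on the derivatives of all orders of the contribution functions with respect to the density. To handle the singularity of the reference measure we use the theorem of Wang and Li \cite{WL} on the shape of the quantile function at the median, which extends a planar result of \cite{DS}.

Section~\ref{sec:model} sets up the model and states the derivative bounds. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:test} treats testing. Appendix~\ref{app:pre} collects background results, and Appendix~\ref{app:proofs} contains the proofs.

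\section{Stochastic Dominance in $\R^d$ ($d\ge2$)}\label{sec:model}

\subsection{Preliminary: center-outward quantiles and MSD}

Let $B$ be the open unit ball and $d\omega$ the uniform probability measure on the sphere $\mathcal S^{d-1}$. The spherical uniform law $\Ud$ has density $g(z)=c_d|z|^{1-d}$ on $B$. For a density $f$, let $\psi_f$ be the convex function with $\psi_f(0)=0$ whose gradient $Q_f$ pushes $\Ud$ forward to $f$. Then $Q_f$ is the center-outward quantile function. The center-outward distribution function is $F_f=\nabla\varphi_f$, where $\varphi_f$ is the conjugate of $\psi_f$. The quantile region and contour of order $p$ are $\mathbb C_f(p)=Q_f(p\overline B)$ and $\mathtt C_f(p)=Q_f(p\mathcal S^{d-1})$. We drop the subscript $f$ when it is clear.

\begin{definition}[\cite{MLZ}]
The first- and second-order contribution functions are\footnote{In \cite{MLZ}, $\mathrm M$ is first written as a ratio of Hausdorff integrals over the contour and then rewritten as in \eqref{eq:M}. The two expressions differ in general, because of a coarea factor. We use \eqref{eq:M}, which is the target of their estimator and the form under which first-order dominance implies second-order dominance.}
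\begin{equation}\label{eq:M}
\Phi_1(f,p)=\mathrm M_f(p)=\int\rho(Q_f(p\omega))\,d\omega,\qquad
\Phi_2(f,p)=\mathbb M_f(p)=\int_{\mathbb C_f(p)}\rho f=\int_0^p\mathrm M_f .
\end{equation}
We write $\Xb\succeq^j\Yb$ if $\Phi_j(f_\Xb,p)\ge\Phi_j(f_\Yb,p)$ for all $p\in(0,1)$.
\end{definition}

\subsection{The model}

Fix $I=[p_0,p_1]$ with $0<p_0<p_1<1$, and let $\|\cdot\|_I$ be the supremum norm on $I$. For integer $s$, $C^s$ means $C^{s-1,1}$.

\begin{assumption}\label{as:1}
The domain $\Omega\subset\R^d$ is known, bounded, smooth and uniformly convex. The density belongs to the class $\cP(s,L)$ of probability densities on $\Omega$ with $\|f\|_{C^s(\overline\Omega)}\le L$ and $f\ge1/L$.
\end{assumption}

\begin{assumption}\label{as:2}
Either $\rho$ is smooth on $\overline\Omega$, or $\rho(x)=|x|$ and $\mathbb C_f(p_0)\supset L^{-1}B$.
\end{assumption}

Let $\cF$ be the class of densities that satisfy both assumptions. The second case of Assumption~\ref{as:2} is a weak form of the centering used in \cite{MLZ}, and it reduces to the first. Indeed, write $|x|=\rho_1(x)+\rho_2(x)$, with $\rho_1$ smooth and $\rho_2$ supported in $(2L)^{-1}B$. On $I$, the function $\rho_2$ contributes nothing to $\Phi_1$ and the constant $\E\rho_2(\Xb)$ to $\Phi_2$. We estimate this constant by a sample mean, which adds $\rho_2$ to the influence function of $\Phi_2$. From now on $\rho$ is smooth, except in the lower bounds.

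\subsection{Derivatives of the contribution functions}

Fix $0<\sigma<1$ and $\Lambda>0$. A \emph{perturbation} is a smooth function $h$ on $\overline\Omega$ with integral zero. We measure it in two ways. For $k\ge1$ and $1<q<\infty$, with conjugate exponent $q'$, put
\[
\|h\|_{k,q}=\|h\|_{L^q}+k^2\sup\Big\{\int h\zeta:\ \|\zeta\|_{W^{2,q'}(\Omega)}\le1\Big\}.
\]
Next, let $H[h]$ be the gradient field with $\dv H[h]=h$ and zero normal component on $\partial\Omega$. Given an integer $l_0$ and $K\ge1$, put
\[
[h]_K=\max_{0\le l\le l_0+1}K^{1-l}\,\|\nabla^lH[h]\|_\infty .
\]
For a wave of amplitude $a$ and frequency $k\le K$, the first norm is of order $a$. The second is of order $Ka/k$, which is the displacement of mass in units of $1/K$. Finally, let $\cD(K)$ be the set of smooth $f\in\cP(\sigma,\Lambda)$ with $\|\nabla^lf\|_\infty\le\Lambda K^l$ for $l\le l_0$.

\begin{proposition}\label{pro:first}
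Let $f\in\cP(\sigma,\Lambda)$ be smooth. Then $\Phi_j(f+\sum_{i\le m}\tau_ih_i,p)$ is a smooth function of $\tau$ near $0$, for any perturbations $h_1,\dots,h_m$. For $p,p'\in I$, $k\ge1$ and $0<\alpha<\min(\sigma,1/2)$,
\begin{align}
|D\Phi_j(f,p)[h]|&\le Ck^{1/q-j}\|h\|_{k,q},\label{eq:first}\\
|D\Phi_j(f,p)[h]-D\Phi_j(f,p')[h]|&\le C|p-p'|^\alpha\|h\|_{L^2},\label{eq:incr}
\end{align}
where $C$ depends on $f$ only through $\sigma$ and $\Lambda$. Hence $D\Phi_j(f,p)[h]=\int J_{f,p}h$ for an influence function $J_{f,p}$ with integral zero, which is uniformly bounded in every $L^q$, $q<\infty$. The map $f\mapsto J_{f,p}\in L^2$ extends to all of $\cP(\sigma,\Lambda)$, continuously for uniform convergence.
\end{proposition}

\begin{proposition}\label{pro:multi}
Given $m\ge1$ and $\epsilon,R>0$, there is $l_0$ such that for $f\in\cD(K)$, $1\le k\le K$ and $p\in I$,
\[
|D^m\Phi_j(f,p)[h_1,\dots,h_m]|\le CK^\epsilon\Big(k^{1/q-j}\|h_1\|_{k,q}+K^{-R}[h_1]_K\Big)\prod_{i=2}^m[h_i]_K .
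\]
The constant does not depend on $f,k,K,p$ or the perturbations.
\end{proposition}

\section{Estimation of the Contribution Functions}\label{sec:est}

\subsection{Construction of the estimator}

We expand $\Phi_j$ around a pilot density and estimate each factor in the expansion from a separate subsample, as in \cite{Nem}. As in \cite{KP,RLTV}, only some combinations of frequencies are retained.

Appendix~\ref{app:smooth} constructs smoothing operators $S_k$ of bandwidth $1/k$, for $k=1,2,4,\dots$. Let $S_{1/2}$ be averaging over $\Omega$, and put $\Delta_k=S_k-S_{k/2}$. Fix a small $\eta>0$ and choose dyadic integers
\[
k_0\asymp N^{1/(2s+d)},\qquad k_*\asymp k_0^{1+s}N^{-\eta}.
\]
Put $m_*=\lceil1/\eta\rceil$, $\bar k=\max(k,k_0)$ and $\mu=s+d/2$, so that $k_0^\mu\asymp\sqrt N$. Define
\[
a_2=\frac{(4s+2j)(2s+d)}{4s+d+1},\qquad a_3=(s+1)(s+j),\qquad a_*=\min\{\mu+\tfrac12,\,a_2,\,a_3\}.
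\]
For a tuple $\mathbf k=(k_1,\dots,k_m)$ of dyadic integers not exceeding $k_*$, set
\[
K=\max_i\bar k_i,\qquad \mathsf b(\mathbf k)=K^{-j}\prod_{i=1}^mK\bar k_i^{-1-s}.
\]
Let $\mathcal K_m$ consist of the tuples with $K=k_0$ or $\mathsf b(\mathbf k)>k_0^{-a_*}$.

Suppose that we have $N$ independent observations from the law $P$ with density $f$. Let $P^{(0)},\dots,P^{(m_*)}$ be the empirical measures of disjoint subsamples of size $N_0=\lfloor N/\log^3N\rfloor$. Put
\[
\hat f=S_{k_0}P^{(0)},\qquad \hat h^{(i)}_k=\Delta_k\big(P^{(i)}-\mathbf 1_{\{k\le k_0\}}P^{(0)}\big),
\]
\[
V(p)=\sum_{m=2}^{m_*}\frac1{m!}\sum_{\mathbf k\in\mathcal K_m}D^m\Phi_j(\hat f,p)\big[\hat h^{(1)}_{k_1},\dots,\hat h^{(m)}_{k_m}\big].
\]
Compute $\lceil\log^2N\rceil$ copies of $V$, with the same $P^{(0)}$ and otherwise disjoint subsamples, and let $\widetilde V$ be their pointwise median. Let $P'$ be the empirical measure of the remaining $N(1-o(1))$ observations. The estimator is
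\begin{equation}\label{eq:est}
\widehat\Phi_j(p)=\Phi_j(\hat f,p)+D\Phi_j(\hat f,p)[S_{k_*}P'-\hat f]+\widetilde V(p)
\end{equation}
at $N+1$ equally spaced points covering $I$, with linear interpolation in between. If $\hat f$ is not positive, set $\widehat\Phi_j=0$.

\subsection{Asymptotic results}

\begin{theorem}\label{thm:est}
Let $d\ge2$, $s>0$ and $j\in\{1,2\}$.
\begin{itemize}
\item[(i)] For every $\epsilon>0$, if $\eta$ is small enough, then
\[
\sup_{f\in\cF}\mathbb P_f\big(\|\widehat\Phi_j-\Phi_j(f,\cdot)\|_I>N^{-\theta_j+\epsilon}\big)\to0 .
\]
\item[(ii)] Suppose that $s>s_j(d)$ and that $\eta$ is small enough. Then $\sqrt N\|\widehat\Phi_j-\Phi_j(f,\cdot)\|_I$ is bounded in probability, uniformly over $\cF$. For each $f\in\cF$,
\[
\sqrt N\big(\widehat\Phi_j-\Phi_j(f,\cdot)\big)\rightsquigarrow\mathbb G_f\quad\text{in }C(I),
\]
where $\mathbb G_f$ is the centered Gaussian process with covariance $\Cov_f(J_{f,p},J_{f,p'})$. Conditionally on the data, $\mathbb G_{\hat f}$ converges weakly to $\mathbb G_f$ in probability.
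\end{itemize}
\end{theorem}

\section{Hypothesis Test of MSD}\label{sec:test}

Given independent samples of size $N$ from $f_\Xb,f_\Yb\in\cF$, consider
\[
H_0^j:\ \Xb\succeq^j\Yb\qquad\text{against}\qquad
H_1^j(\delta):\ \sup_{p\in I}\big\{\Phi_j(f_\Yb,p)-\Phi_j(f_\Xb,p)\big\}\ge\delta .
\]
Let $\mathcal R^j_N(\delta)$ be the infimum, over all tests, of the sum of the largest type I and the largest type II error probabilities.

\begin{theorem}\label{thm:test}
Let $d\ge2$, $s>0$, $j\in\{1,2\}$ and $\epsilon>0$.
\begin{itemize}
\item[(i)] $\mathcal R_N^j(N^{-\theta_j+\epsilon})\to0$. If $s>s_j(d)$, then $\mathcal R^j_N(\delta_N)\to0$ whenever $\sqrt N\delta_N\to\infty$.
\item[(ii)] Let $\Omega=B$, $\rho(x)=|x|$ and $L\ge L_0(d,s,I)$. Then $\mathcal R_N^j(N^{-\theta_j-\epsilon})\to1$. Moreover, $\mathcal R^j_N(\delta_N)\to1$ whenever $\sqrt N\delta_N\to0$.
\end{itemize}
\end{theorem}

An estimator with a better exponent than $\theta_j$ would give a test that contradicts part (ii). Hence Theorem~\ref{thm:est}(i) is sharp as well.

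\begin{remark}
The proof of part (ii) suggests the following reading of \eqref{eq:theta}. The second term comes from undetectable oscillations in a thin layer around one contour, whose effects add up quadratically. The third has a different origin. The local position of the contour is uncertain by $b=N^{-(s+1)/(2s+d)}$. A ripple in the density of width $b$ and height $b^s$ changes $\Phi_j$ by an amount of order $b^{s+j}$. This amount depends on how the contour meets the ripple, which the data do not reveal even when the ripple itself is known.
\end{remark}

\begin{remark}
When $s>s_j(d)$, the two statistics of \cite{MLZ} can be applied to the unregularized hypothesis. Let $\mathcal T(v)$ be $\sup_Iv$ or $\int_Iv_+$. Under $H_0^j$, monotonicity of $\mathcal T$ and Theorem~\ref{thm:est}(ii) show that $\sqrt N\,\mathcal T(\widehat\Phi_{j,\Yb}-\widehat\Phi_{j,\Xb})$ is bounded above by a variable converging in law to $\mathcal T(\mathbb G_{f_\Yb}-\mathbb G_{f_\Xb})$, where the processes are independent. Critical values can be simulated from $\mathbb G_{\hat f_\Yb}-\mathbb G_{\hat f_\Xb}$. The test has the correct asymptotic level whenever the limit distribution function is continuous and strictly increasing at the relevant quantile.
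\end{remark}

\section{Conclusion}

The center-outward dominance orders of \cite{MLZ} can be tested at the parametric rate above an explicit smoothness threshold, and \eqref{eq:theta} gives the exact exponent below it. For $s\le s_j(d)$ the rates are determined only up to a factor $N^{o(1)}$. Our procedure uses knowledge of $s$ and $\Omega$, and it has not been designed for speed. Adaptation, unbounded supports and the levels $p\to0$ and $p\to1$ are not treated here.

\appendix

\section{Preliminaries}\label{app:pre}

\subsection{Regularity of optimal transport}

Put $\kappa=1+1/d$ and fix $0<\alpha<\min(\sigma,1/2)$. For a function $v$ on $\overline B\setminus\{0\}$, let $\|v\|_{l;\gamma}$ be the $C^{l,\alpha}$ norm of $(t,\omega)\mapsto e^{-\gamma t}v(e^t\omega)$ on the half-cylinder $(-\infty,0]\times\mathcal S^{d-1}$. Let $\cY$ be the Banach algebra with norm $\|\cdot\|_{0;0}$. Let $\cX$ be the space of functions $c\cdot z+v(z)$, $c\in\R^d$, with norm $|c|+\|v\|_{2;\kappa}$. It embeds compactly in $C^1(\overline B)$.

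Besides standard linear elliptic estimates \cite{GT}, we use the following results.

\begin{itemize}
\item[(R1)] If $f$ is positive and continuous on $\overline\Omega$, then $Q_f$ is a homeomorphism of $B$ onto $\Omega$. With $x_f=Q_f(0)$ and $\lambda_f=\kappa^{-1}(|B|f(x_f))^{-1/d}$,
\[
r^{-\kappa}\big(\psi_f(rz)-r\,x_f\cdot z\big)\to\lambda_f|z|^\kappa\quad\text{locally uniformly as }r\to0 .
\]
See \cite[Theorems 1.1--1.4, Theorem 8.1 and (1.8)]{WL}.

\item[(R2)] A strictly convex Alexandrov solution of a Monge--Amp\`ere equation with right side between two positive constants has a locally H\"older gradient. It is locally $C^{2,\sigma}$ if the right side is $C^\sigma$ \cite{C90,C91}. The estimates are uniform along sequences with uniformly bounded data and a strictly convex limit. The Brenier potential between two positive $C^\sigma$ densities on the closures of smooth uniformly convex domains is $C^{2,\sigma}$ up to the boundary, with a bound depending only on the data \cite{C96,CLW}.

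\item[(R3)] Let $w$ be positive and continuous on $\R^d$. A convex function $v\in C(\overline B)$ is determined by its boundary values and by the measure $E\mapsto\int_{\partial v(E)}w$ on $B$, when this measure is finite \cite{Bak}.

\item[(R4)] Let $\mathsf L=d\,\partial_t^2-\partial_t+\Delta_\omega$ on $\R\times\mathcal S^{d-1}$, where $\Delta_\omega$ is the spherical Laplacian. Call $\gamma$ an indicial root if $d\gamma^2-\gamma=l(l+d-2)$ for an integer $l\ge0$. For every other $\gamma$, the operator $\mathsf L:e^{\gamma t}C^{2,\alpha}\to e^{\gamma t}C^{0,\alpha}$ is an isomorphism. This is a case of the theory of translation-invariant elliptic operators on cylinders \cite{MP}.
\end{itemize}

The operator $\mathsf L$ commutes with $\partial_t$ and with the rotation fields, and these fields span the tangent spaces. So (R4) also bounds $v$ in $e^{\gamma t}C^{1,\alpha}$ when $\mathsf Lv$ is a sum of derivatives, of order at most one, of functions in $e^{\gamma t}C^{0,\alpha}$.

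For $\psi^\circ=\lambda|z|^\kappa$, direct computation gives
\begin{equation}\label{eq:model}
(D^2\psi^\circ)^{-1}:D^2v=(\lambda\kappa)^{-1}e^{-\kappa t}\,\mathsf Lv .
\end{equation}
The indicial roots are $0$ and $1/d$ for $l=0$, and $1$ and $1/d-1$ for $l=1$. For $l\ge2$ one root is negative and the other exceeds $\kappa$, because $d\kappa^2-\kappa=d+1<2d$. Consequently the Dirichlet problem for \eqref{eq:model} defines an isomorphism from $\R\oplus\cX$ onto $\cY\times C^{2,\alpha}(\partial B)$. To see this, solve the equation by (R4) with $\gamma=\kappa$, and correct the boundary values by separation of variables. The correction consists of an affine function and of harmonics of degree $l\ge2$. Separation of variables also gives injectivity.

\subsection{Smoothing operators}\label{app:smooth}

Take a smooth partition of unity $(\vartheta_\nu)$ on $\overline\Omega$ at scale $1/k$. Let $\Pi_\nu v$ be the averaged Taylor polynomial of $v$, of degree $\lceil s\rceil+1$, over a ball of radius $c/k$ in $\Omega$ near the support of $\vartheta_\nu$ \cite[Chapter 4]{BS}. Put $T_kv=\sum_\nu\vartheta_\nu\Pi_\nu v$, and define $S_k$ by
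\[
\mathrm{Id}-S_k=(\mathrm{Id}-T_k)^*(\mathrm{Id}-T_k).
\]
The kernels of $T_k$ and $S_k$ are supported in $|x-y|\le C/k$, and their derivatives of order $l$ are $O(k^{d+l})$. Both operators reproduce polynomials of the chosen degree. Since $S_k$ is symmetric, it preserves mass, so every $\Delta_kv$ is a perturbation.

We write $U\prec W$ if $U\le C_\epsilon N^\epsilon W$ for every $\epsilon>0$.

\begin{lemma}\label{lem:blocks}
Let $f\in\cP(s,L)$ and $k\le K\le k_*$. For every $l_0$:
\begin{itemize}
\item[(i)] $\|\Delta_kv\|_{k,q}\le C\|v\|_{L^q}$ and $[\Delta_kv]_K\le CKk^{d/2-1}\|v\|_{L^2}$;
\item[(ii)] $\|\Delta_kf\|_{k,q}\le Ck^{-s}$ and $[\Delta_kf]_K\prec Kk^{-1-s}$;
\item[(iii)] if $Z$ is $N^{-1/2}$ times Gaussian white noise on $\Omega$, or if $Z=P^{(0)}-P$ and $k\le k_0$, then $(\E[\Delta_kZ]_K^{\,r})^{1/r}\prec Kk^{d/2-1}N^{-1/2}$ for every $r\ge1$.
\end{itemize}
The first bounds in (i) and (ii) hold for all $k$.
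\end{lemma}

\begin{proof}
The Bramble--Hilbert lemma gives $\|\zeta-T_k\zeta\|_{L^{q'}}\le Ck^{-2}\|\zeta\|_{W^{2,q'}}$ and $\|f-T_kf\|_\infty\le Ck^{-s}$. The factorization of $\mathrm{Id}-S_k$ then gives the first bounds in (i) and (ii). The properties of the kernel give $\|\nabla^l\Delta_kv\|_{L^q}\le Ck^l\|v\|_{L^q}$ and $\|\nabla^l\Delta_kf\|_\infty\le Ck^{l-s}$.

Suppose that $\|h\|_{k,q}\le a$ and $\|\nabla^lh\|_{L^q}\le C_lak^l$ for all $l$. The mean-zero Neumann potential of $h$ is $O(ak^{-2})$ in $L^q$ by duality, and it is $O(ak^l)$ in $W^{l+2,q}$. The Gagliardo--Nirenberg inequality yields
\begin{equation}\label{eq:GN}
\|\nabla^lH[h]\|_\infty\le Cak^{l-1+d/q}.
\end{equation}
Taking $q=2$ completes (i), and taking $q$ large completes (ii).

For (iii), write $\nabla^lH[\Delta_kZ](x)=\int\Gamma(x,y)Z(dy)$. By \eqref{eq:GN}, $\|\Gamma(x,\cdot)\|_{L^2}\le Ck^{l-1+d/2}$. Applying \eqref{eq:GN} to $h=\Delta_k(\cdot,y)$, with $q=2$ and $a=Ck^{d/2}$, gives $|\Gamma|\le Ck^{l-1+d}$. Hence, at each $x$, every $L^r$ norm of this random variable is $\prec k^{l-1+d/2}N^{-1/2}$. In the empirical case this follows from Rosenthal's inequality, since $k^d\le N_0$. The Sobolev embedding at scale $1/k$, with a large exponent, turns this into a bound on the supremum over $x$.
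\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Two lemmas on the quantile function}

Give $\cP(\sigma,\Lambda)$ the topology of uniform convergence, in which it is compact.

\begin{lemma}\label{lem:reg}
The map $f\mapsto\psi_f$ is continuous from $\cP(\sigma,\Lambda)$ into $\cX$. The convergence in {\rm(R1)} holds in $\cX$, uniformly in $f$. Moreover $D^2\psi_f\asymp|z|^{\kappa-2}\mathrm{Id}$ and $|Q_f(z)-x_f|\asymp|z|^{1/d}$, uniformly in $f$, and $F_f\in C^1(\overline\Omega)$.
\end{lemma}

\begin{proof}
Let $f_n\to f$. Then $\psi_n=\psi_{f_n}\to\psi_f$ uniformly, by uniqueness of Brenier potentials. Apply (R2) to $\det D^2\psi_n=g/f_n(\nabla\psi_n)$ and bootstrap. This bounds $\psi_n$ in $C^{2,\sigma}_{\rm loc}(B\setminus\{0\})$, so the convergence holds in $C^{2,\alpha}_{\rm loc}(B\setminus\{0\})$. For the same reason the convergence in (R1) holds in $C^{2,\alpha}$ on annuli.

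\emph{The boundary.} Replace $\psi_n$ by a regularized maximum $\tilde\psi_n$ of $\psi_n$ and $x_f\cdot z+c(1+|z|^2)$, where $c>0$ is small and fixed. For large $n$, $\tilde\psi_n$ equals the quadratic near $0$ and equals $\psi_n$ for $|z|\ge1/2$. Its gradient transports $f_n(\nabla\tilde\psi_n)\det D^2\tilde\psi_n$ to $f_n$. This source density equals $g$ near $\partial B$, and it is uniformly positive and uniformly $C^\sigma$. The global estimate in (R2) therefore extends the convergence up to $\partial B$.

\emph{The origin.} Let $\psi^\circ=\lambda_f|z|^\kappa$. By the inverse function theorem and the isomorphism noted after \eqref{eq:model}, the problem
\[
\det D^2v=e^{a}\det D^2\psi^\circ\ \text{ in }B,\qquad v=v_0\ \text{ on }\partial B
\]
has a unique solution $\mathcal N(a,v_0)$ near $\psi^\circ$ in $\R\oplus\cX$ when $\|a\|_\cY+\|v_0-\lambda_f\|_{C^{2,\alpha}}$ is small. The solution is convex, and its distance from $\psi^\circ$ is at most a constant times that quantity.

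Extend the $f_n$ to $\R^d$, keeping them uniformly positive and uniformly $C^\sigma$. The function $\psi_{n,r}(z)=r^{-\kappa}(\psi_n(rz)-r\,x_f\cdot z)$ is an Alexandrov solution of the problem with $v_0=\psi_{n,r}|_{\partial B}$ and
\[
a=a(v)=\log f(x_f)-\log f_n(x_f+r^{1/d}\nabla v).
\]
For $v$ in the unit ball about $\psi^\circ$ we have $\|a(v)\|_\cY\le Cr^{\sigma/d}+C\|f_n-f\|_\infty$. Thus $v\mapsto\mathcal N(a(v),v_0)$ maps a closed ball about $\psi^\circ$ into itself, and the radius of this ball can be taken to tend to $0$ as $n\to\infty$ and then $r\to0$. The ball is compact in $C^1(\overline B)$. The map is continuous in that topology, since limit points of its values solve the limiting problem, whose solution in the ball is unique. Schauder's theorem gives a fixed point, and by (R3) it equals $\psi_{n,r}$. Hence
\[
\lim_{r\to0}\limsup_{n\to\infty}\|\psi_{n,r}-\psi^\circ\|_\cX=0 .
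\]
The same holds for the constant sequence $f_n=f$. Together with the convergence away from $0$, this proves $\psi_n\to\psi_f$ in $\cX$. Uniformity follows from compactness. The lower bound on $D^2\psi_f$ follows from the upper bound and $\det D^2\psi_f\asymp|z|^{d(\kappa-2)}$. The remaining claims follow from these two bounds.
\end{proof}

Put $A=g(D^2\psi)^{-1}=f(Q)\cof D^2\psi$. Let $\varpi$ be a smooth defining function of $\Omega$, and put $\mathbf n=\nabla\varpi(Q)$ on $\partial B$. Since $\varpi(Q)=0$ on $\partial B$, the vector $\mathbf n$ is a positive multiple of $Az$. In particular it is oblique.

\begin{lemma}\label{lem:lin}
The following hold uniformly in $f\in\cP(\sigma,\Lambda)$.
\begin{itemize}
\item[(a)] For $u\in\cX$,
$\ \|u\|_\cX\le C\big(\|(D^2\psi)^{-1}:D^2u\|_\cY+\|\mathbf n\cdot\nabla u\|_{C^{1,\alpha}(\partial B)}+\|\nabla u\|_\infty\big)$.
\item[(b)] Let $1/d<\gamma<1$ and $\|u\|_{1;\gamma}<\infty$. If $\int_BA(\nabla u+E)\cdot\nabla\xi=0$ for all $\xi\in C^1(\overline B)$ that vanish near $0$, then $\|u\|_{1;\gamma}\le C\|E\|_\cY$.
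\end{itemize}
\end{lemma}

\begin{proof}
The matrix $g(D^2\psi^\circ)^{-1}$ is a constant multiple of $\cof D^2\psi^\circ$, so it is divergence free. By Lemma~\ref{lem:reg}, both operators are therefore arbitrarily small perturbations of the model \eqref{eq:model} near the origin, up to the factor $g$. Neither $\kappa$ nor $\gamma$ is an indicial root.

In case (a), first subtract the linear part of $u$. Multiply by a cutoff supported near $0$, apply (R4) or its divergence form, and absorb the perturbation. Away from $0$, use the Schauder estimates for the oblique derivative problem in (a) and for the conormal problem in (b). This proves (a). It also proves (b) with an extra term $C\sup_{|z|\ge r_0}|u|$, for some fixed $r_0>0$.

If that term could not be dropped, compactness would give some $f\in\cP(\sigma,\Lambda)$ and a nonzero solution $u$ with $E=0$ and $\|u\|_{1;\gamma}<\infty$. Test the equation with $u$ times a cutoff that vanishes for $|z|\le r$ and equals one for $|z|\ge2r$. This gives $\int_{|z|\ge2r}A\nabla u\cdot\nabla u=O(r^{2\gamma-1/d})\to0$. So $u$ is constant, and hence zero, which is a contradiction.
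\end{proof}

\subsection{Proof of Proposition~\ref{pro:first}}

\emph{Step 1: smoothness.} With $f_\tau=f+\sum\tau_ih_i$, the potential $\psi_\tau$ solves
\begin{equation}\label{eq:MA}
\log\det D^2\psi_\tau+\log f_\tau(\nabla\psi_\tau)-\log g=0\ \text{ in }B,\qquad\varpi(\nabla\psi_\tau)=0\ \text{ on }\partial B .
\end{equation}
After a smooth extension of $f_\tau$, the left sides define a smooth map from a neighbourhood of $(\psi,0)$ in $\cX\times\R^m$ into $\cY\times C^{1,\alpha}(\partial B)$. Its derivative in $\psi$ is
\[
u\mapsto\big((D^2\psi)^{-1}:D^2u+\nabla\log f(Q)\cdot\nabla u,\ \mathbf n\cdot\nabla u\big)=\big(g^{-1}\dv(A\nabla u),\ \mathbf n\cdot\nabla u\big).
\]
This operator is injective by Lemma~\ref{lem:lin}(b). By Lemma~\ref{lem:lin}(a) and the compact embedding of $\cX$ in $C^1$, it is bounded below. As $\tau\mapsto\psi_\tau$ is continuous in $\cX$, its difference quotients converge in $\cX$. Repeating the argument on the differentiated equation shows that $\tau\mapsto\psi_\tau$ is smooth. The same is then true of $\Phi_j$.

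\emph{Step 2: the linearized equation.} Let $f_\tau=f+\tau h$ and $u=\partial_\tau\psi_\tau|_{\tau=0}$. Differentiating $\int\zeta(Q_\tau)\,d\Ud=\int\zeta f_\tau$ gives $\int\nabla\zeta(Q_\tau)\cdot\nabla\partial_\tau\psi_\tau\,d\Ud=\int\zeta h=-\int\nabla\zeta\cdot H[h]$ for $\zeta\in C^1(\overline\Omega)$. With $\zeta=\xi\circ F_\tau$ this reads
\begin{equation}\label{eq:weak}
\int_BA_\tau\Big(\nabla\partial_\tau\psi_\tau+\frac{H[h]}{f_\tau}\circ Q_\tau\Big)\cdot\nabla\xi=0,\qquad\xi\in C^1(\overline B).
\end{equation}
Put $w_h=u\circ F\in C^1(\overline\Omega)$ and $\mathcal A=f(D^2\varphi)^{-1}=g(F)\cof D^2\varphi$. The same identity says that $\int\mathcal A\nabla w_h\cdot\nabla\zeta=\int h\zeta$. In particular,
\begin{equation}\label{eq:sym}
\int w_h\chi=\int w_\chi h\qquad\text{for all perturbations }h,\chi .
\end{equation}
Away from $x_f$ all these functions are smooth, and the equation takes the form
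\begin{equation}\label{eq:nondiv}
(D^2\varphi)^{-1}:D^2w_h+\nabla\log g(F)\cdot\nabla w_h=-h/f,\qquad F\cdot\nabla w_h=0\ \text{ on }\partial\Omega .
\end{equation}
No derivative of $f$ appears here. By Lemma~\ref{lem:reg}, the coefficients of the equation are uniformly $C^\alpha$ away from $x_f$, and the oblique field $F$ is uniformly $C^{1,\alpha}$. The same bounds hold on dyadic annuli about $x_f$ after rescaling.

\emph{Step 3: a dual estimate.} Let $\Sigma$ be the image under $Q$ of a fixed open annulus, compactly contained in $B\setminus\{0\}$, that contains $\{|z|\in I\}$. We claim that
\begin{equation}\label{eq:dual}
\|w_\chi\|_{W^{2,q'}(\Omega)}\le C\|\chi\|_{L^{q'}}\qquad\text{for perturbations $\chi$ supported in }\Sigma .
\end{equation}
Normalize $\|\chi\|_{L^{q'}}=1$. Solve $-\dv(\mathcal A\nabla v)=\chi$ on a slightly larger smooth shell, with zero boundary values. By the nondivergence form \eqref{eq:nondiv}, $\|v\|_{W^{2,q'}}\le C$. Let $\vartheta$ be a cutoff supported in that shell and equal to one near $\overline\Sigma$. Then $w_\chi-\vartheta v$ solves the weak equation with source $\chi'=\chi+\dv(\mathcal A\nabla(\vartheta v))$. This source has integral zero and is supported where $\nabla\vartheta\ne0$. There $v$ solves the homogeneous equation, so $\|\chi'\|_\infty\le C$. Hence $H[\chi']$ is bounded in $C^\alpha(\overline\Omega)$.

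Apply Lemma~\ref{lem:lin}(b) to $(w_\chi-\vartheta v)\circ Q$, with $E=(H[\chi']/f)\circ Q$. It gives $|w_\chi-\vartheta v|\le C|x-x_f|^{d\gamma}$. Local estimates for \eqref{eq:nondiv} now bound $w_\chi$ in $W^{2,q'}$ away from $x_f$, and they give $|D^2w_\chi|\le C|x-x_f|^{d\gamma-2}$ near $x_f$. The last function is in $L^{q'}$ when $\gamma$ is close to $1$. This proves \eqref{eq:dual}.

\emph{Step 4: the bounds.} Let $c$ be the mean of $w_h$ on $\Sigma$. By \eqref{eq:sym} and \eqref{eq:dual},
\[
\|w_h-c\|_{L^q(\Sigma)}\le Ck^{-2}\|h\|_{k,q}.
\]
By \eqref{eq:nondiv}, $w_h-c$ is $O(\|h\|_{k,q})$ in $W^{2,q}$ on a smaller shell. Interpolation and the trace inequality at scale $1/k$ give
\begin{equation}\label{eq:trace}
\|\nabla^i(w_h-c)\|_{L^q(\mathtt C(p))}\le Ck^{i-2+1/q}\|h\|_{k,q},\qquad i=0,1,\quad p\in I .
\end{equation}
We have
\[
D\Phi_1(f,p)[h]=\int\big(\nabla\rho(Q)\cdot D^2\psi\,\nabla w_h(Q)\big)(p\omega)\,d\omega ,
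\]
so \eqref{eq:first} follows for $j=1$. Here $D^2\psi$ is $C^\alpha$, and the traces of a $W^{1,2}$ function on concentric spheres are $\frac12$-H\"older in the radius with values in $L^2$. This gives \eqref{eq:incr} for $j=1$. For $j=2$, \eqref{eq:incr} follows by integrating $D\Phi_1$ in $p$.

To prove \eqref{eq:first} for $j=2$, write $\rho=\tilde\rho+(\rho-\tilde\rho)$, where $\tilde\rho$ is smooth, is supported in $\Sigma$, and equals $\rho$ near the contours with orders in $I$. The second part contributes $\int\zeta h$ with the smooth function $\zeta=(\rho-\tilde\rho)\mathbf 1_{\mathbb C(p)}$. This is $O(k^{-2}\|h\|_{k,q})$. The first part contributes $\int_{pB}g\,\nabla\tilde\rho(Q)\cdot\nabla(u-c)$. After integration by parts this is at most $C\|w_h-c\|_{L^q(\mathtt C(p))}+C\|w_h-c\|_{L^q(\Sigma)}$, and \eqref{eq:trace} applies.

\emph{Step 5: the influence function.} Taking $k=1$ in \eqref{eq:first} gives $J_{f,p}$ and its $L^q$ bounds. Lemma~\ref{lem:blocks}(i) and \eqref{eq:first} with $q=2$ give $\|\Delta_kJ_{f,p}\|_{L^2}\le Ck^{-1/2}$. Therefore
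\begin{equation}\label{eq:Jtail}
\|J_{f,p}-S_kJ_{f,p}\|_{L^2}\le Ck^{-1/2},
\end{equation}
and these functions form a relatively compact subset of $L^2$. Now let smooth $f_n$ converge to $f$ in $\cP(\sigma,\Lambda)$, and fix $h$. By Lemmas~\ref{lem:reg} and~\ref{lem:lin}(b), the corresponding solutions $u$ of \eqref{eq:weak} are bounded in $\|\cdot\|_{1;\gamma}$. They converge in $C^1$ away from $0$ to the unique solution of the limiting equation. By dominated convergence, $\int J_{f_n,p}h$ converges to a limit that depends only on $f$, $p$ and $h$. Together with compactness, this gives the continuous extension.\qed

\subsection{Proof of Proposition~\ref{pro:multi}}

We first prove a rough bound on the derivatives of all orders.

\begin{lemma}\label{lem:crude}
Let $n\ge1$, $l_0\ge n+1$ and $\epsilon>0$. If $f\in\cD(K)$, then
\[
|D^n\Phi_j(f,p)[h_1,\dots,h_n]|\le CK^\epsilon\prod_{i=1}^n[h_i]_K .
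\]
\end{lemma}

\begin{proof}
By polarization we may take all $h_i$ equal to $h$, with $[h]_K=1$. Let $u_n=\partial_\tau^n\psi_{f+\tau h}|_{\tau=0}$. We show by induction that
\begin{equation}\label{eq:ind}
\|u_n\|_\cX+K\|\nabla u_n\|_\cY\le CK^{C_n\alpha},
\end{equation}
where $C_n$ does not depend on $\alpha$. This suffices, since $\alpha$ can be taken arbitrarily small and $\Phi_j$ is an integral of $\rho(\nabla\psi)$.

The map $Q$ is Lipschitz on the half-cylinder. Hence the compositions of $\nabla^lf$, $\nabla^lh$ and $K\nabla^lH[h]$ with $Q$ are $O(K^{l+\alpha})$ in $\cY$. When the chain rule is applied, each spatial derivative costs a factor $K$ and comes with a factor $\nabla u_i$. For $i<n$, that factor compensates the cost, by the induction hypothesis. Also, $D^2u_i(D^2\psi)^{-1}$ is bounded in $\cY$ by $C\|u_i\|_\cX$.

Differentiate \eqref{eq:MA} $n$ times. The only terms that contain $u_n$ are $(D^2\psi)^{-1}:D^2u_n$, $\nabla\log f(Q)\cdot\nabla u_n$ and $\mathbf n\cdot\nabla u_n$. So Lemma~\ref{lem:lin}(a) gives
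\begin{equation}\label{eq:strong}
\|u_n\|_\cX\le CK^{1+\alpha}\|\nabla u_n\|_\cY+CK^{C_n\alpha}.
\end{equation}
Next let $W_\tau$ be the vector in parentheses in \eqref{eq:weak}, and differentiate that equation $n-1$ times. Then $u_n$ satisfies the hypothesis of Lemma~\ref{lem:lin}(b) with
\[
E=\partial_\tau^{n-1}\Big(\frac{H[h]}{f_\tau}\circ Q_\tau\Big)+\sum_{i=1}^{n-1}\binom{n-1}{i}A^{-1}(\partial_\tau^iA_\tau)\,\partial_\tau^{n-1-i}W_\tau\qquad(\tau=0).
\]
This involves only $u_1,\dots,u_{n-1}$. In each term, one factor $H[h]$ or $\nabla u_i$ is left over after the compensation above. Hence $\|E\|_\cY\le CK^{-1+C_n\alpha}$.

Use Lemma~\ref{lem:lin}(b) with $\gamma=1-\alpha$ on $\{|z|\ge r\}$. On $\{|z|\le2r\}$, use the fact that $\nabla u_n-\nabla u_n(0)$ has $\cY$-norm at most $Cr^{1/d}\|u_n\|_\cX$. We obtain
\[
\|\nabla u_n\|_\cY\le Cr^{-\alpha}K^{-1+C_n\alpha}+Cr^{1/d}\|u_n\|_\cX .
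\]
With $r=cK^{-2d}$ and $c$ small, the last term can be absorbed in \eqref{eq:strong}. This proves \eqref{eq:ind}, with a larger $C_n$.
\end{proof}

We now interpolate between Lemma~\ref{lem:crude} and Proposition~\ref{pro:first}. By polarization, assume that $h_2=\dots=h_m=h$ with $[h]_K=1$. Put
\[
G(\tau)=D\Phi_j(f+\tau h,p)[h_1],\qquad|\tau|\le\tau_0=cK^{-\epsilon/m},
\]
where we may assume $\epsilon<\sigma$. Since $\|\nabla^lh\|_\infty\le CK^l$, the function $\tau h$ is small in $C^{\epsilon/m}$. So $f+\tau h$ lies in the class $\cD(K)$ defined with $(\epsilon/m,C\Lambda)$ in place of $(\sigma,\Lambda)$. For $l_0\ge n+2$ it follows that
\[
|G|\le Ck^{1/q-j}\|h_1\|_{k,q},\qquad|G^{(n)}|\le CK[h_1]_K\qquad\text{on }[-\tau_0,\tau_0].
\]
For $n\ge m$, the Landau--Kolmogorov inequality on this interval reads
\[
|G^{(m-1)}(0)|\le C\big(\tau_0^{1-m}\|G\|_\infty+\tau_0^{n+1-m}\|G^{(n)}\|_\infty\big).
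\]
It remains to choose $n$ with $(n+1-m)\epsilon/m\ge R+1$.\qed

\subsection{Proof of Theorem~\ref{thm:est}}

Fix $\sigma<\min(s,1)$. All bounds below are uniform in $f\in\cF$ and $p\in I$. When we apply Proposition~\ref{pro:multi}, we take $R$ so large that its second term is negligible, which Lemma~\ref{lem:blocks} allows. The number of tuples $\mathbf k$ is at most a power of $\log N$.

\emph{Step 1: the pilot.} Put $h_k=\Delta_k(P-\mathbf 1_{\{k\le k_0\}}P^{(0)})$. Then $h_k$ is the conditional mean of $\hat h_k^{(i)}$ given $P^{(0)}$, and $S_{k_*}f-\hat f=\sum_{k\le k_*}h_k$. Since $d\ge2$,
\begin{equation}\label{eq:noise}
Kk^{d/2-1}N^{-1/2}\le CK\bar k^{-1-s}(\bar k/k_0)^\mu .
\end{equation}
By Lemma~\ref{lem:blocks}, with probability tending to one,
\begin{equation}\label{eq:signal}
[h_k]_K\prec K\bar k^{-1-s}\quad(k\le K\le k_*),\qquad\|\nabla^l(\hat f-S_{k_0}f)\|_\infty\prec k_0^{l-s}\quad(l\le l_0).
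\end{equation}
On this event $\hat f\in\cD(k_0)$ for a fixed $\Lambda$. We condition on $P^{(0)}$ and work on this event.

\emph{Step 2: the bias.} Apply \eqref{eq:first} with $q$ large on the segment from $S_{k/2}f$ to $S_kf$, and sum over $k>k_*$. Since $\Phi_j$ is continuous in $f$ by Lemma~\ref{lem:reg},
\[
|\Phi_j(f,p)-\Phi_j(S_{k_*}f,p)|\prec k_*^{-j-s}\le CN^{(j+s)\eta}k_0^{-a_3}.
\]
Now expand $\Phi_j(S_{k_*}f,p)$ about $\hat f$ to order $m_*$. The segment between the two densities lies in $\cD(k_*)$, and $[S_{k_*}f-\hat f]_{k_*}\prec N^{-\eta}$. By Lemma~\ref{lem:crude}, the remainder is $\prec N^{-1}$.

Decompose the terms of order $m\ge2$ according to the tuples $\mathbf k$. If $\mathbf k\notin\mathcal K_m$, its largest entry is $K>k_0$, and $h_K=\Delta_Kf$. Place this factor first in Proposition~\ref{pro:multi} and take $q$ large. Then the term is $\prec\mathsf b(\mathbf k)\le k_0^{-a_*}$. The terms with $\mathbf k\in\mathcal K_m$ add up to the conditional mean of $V(p)$.

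\emph{Step 3: the variance.} Fix $\mathbf k\in\mathcal K_m$, ordered so that $k_1\ge\dots\ge k_m$. Write $\hat h^{(i)}_{k_i}=h_{k_i}+\Delta_{k_i}(P^{(i)}-P)$ and expand by multilinearity. Consider a term with at least one noise factor, and let $t$ be the first index that carries one.

The covariance of $P^{(i)}-P$ is at most $L/N_0$ times that of white noise. By independence, we may therefore replace the noise factors one at a time by $(L/N_0)^{1/2}$ times independent white noises when bounding the second moment. Integrating over the white noise in position $t$ gives the squared norm of a linear functional on $L^2$. We bound this norm by Proposition~\ref{pro:multi}, with $q=2$ and $k=k_t$, and by Lemma~\ref{lem:blocks}(i). For the other factors we use \eqref{eq:signal}, Lemma~\ref{lem:blocks}(iii) and \eqref{eq:noise}. The standard deviation of the term is thus
\begin{equation}\label{eq:sd}
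\prec N^{-1/2}\,k_t^{1/2-j}\prod_{i\ne t}K\bar k_i^{-1-s}\prod_{i>t}(\bar k_i/k_0)^\mu .
\end{equation}
If $k_t\le k_0$, this is $O(N^{-1/2-\eta})$, because $m\ge2$ and $K\le k_*$.

Suppose that $k_t>k_0$. Write $\bar k_i=k_0^{1+y_i}$, $y=y_1$, $n=m-1$ and $Y=\sum_{i\ge2}y_i$. The point $(y,Y)$ lies in the triangle $0\le Y\le ny$, $y\le s$. We have $\mathsf b(\mathbf k)=k_0^{-\beta}$, and \eqref{eq:sd} is of order $k_0^{-v_t}$, where
\begin{align*}
\beta&=a_3+(n-j-s)(s-y)+(1+s)Y,\\
v_t&=\mu+(j-\tfrac12)(1+y_t)+\sum_{i\ne t}\big(s-y+(1+s)y_i\big)-\mu\sum_{i>t}y_i .
\end{align*}
Since $\mathbf k\in\mathcal K_m$ and $K>k_0$, we know that $\beta<a_*$. We claim that $v_t\ge a_*$.

\emph{The case $t=1$.} Both $\beta$ and $v_1$ are affine in $(y,Y)$, and
\[
v_1-\beta=\tfrac{d-1}{2}-(s+\tfrac12)y-\mu Y .
\]
The set $\{\beta<a_*,\,v_1<a_*\}$ is convex, and it is unbounded if it is nonempty. It is therefore enough to show that it misses the boundary of the triangle. On the side $y=s$ we have $\beta\ge a_3$. On the side $Y=0$ we have $v_1\ge\mu+\frac12$.

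On the line $Y=ny$, the function $\beta=(j+(n+1)s)(1+y)$ is increasing. It equals $v_1$ at
\[
y=e_n:=\frac{d-1}{2s+1+2n\mu},\qquad\text{with common value }\beta_n=(j+(n+1)s)(1+e_n).
\]
Thus $\beta\ge\beta_n$ for $y\ge e_n$, and $v_1\ge\min(\mu+\frac12,\beta_n)$ for $0\le y\le e_n$. It remains to show that $\beta_n\ge\min(a_2,a_3)$. Direct computation gives $\beta_1=a_2$. For $n\ge2$ we have $e_1\le ne_n<1$, and so
\[
\beta_n-a_2\ge(n-1)\big(s-(j+s)e_n\big).
\]
If the right side is negative, then $s<j\le2$ because $e_n<\frac12$, and hence $e_n>s/4$. In that case
\[
\beta_n-a_3=(j+s)(e_n-s)+ns(1+e_n)>s\big(3-j-\tfrac s2\big)>0 .
\]

\emph{The case $t\ge2$.} Here
\[
v_t-v_1=(s+\tfrac32-j)(y-y_t)+\mu\sum_{2\le i\le t}y_i ,
\]
which is nonnegative unless $j=2$ and $s<\frac12$. In this last case we use $v_t\ge\frac32+\mu(1-\sum_{i>t}y_i)$. This settles $t=m$. If $t<m$, then $n\ge2$, and $\beta<a_3$ forces $Y<s^2<\frac14$. Since $a_*\le a_3<4$,
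\[
v_t\ge\tfrac32+\tfrac34\mu\ge\tfrac32+\tfrac34(a_*-\tfrac12)\ge a_* .
\]
The claim is proved.

\emph{Step 4: conclusion.} The conditional standard deviation of $V(p)$ is $\prec N^{-1/2-\eta}+k_0^{-a_*}$. By the inequalities of Chebyshev and Hoeffding, $\widetilde V(p)$ is within three standard deviations of the conditional mean, except with probability $e^{-c\log^2N}$. Take a union bound over the grid, and note that $\Phi_j(f,\cdot)$ is Lipschitz on $I$. With probability tending to one,
\begin{equation}\label{eq:rep}
\big\|\widehat\Phi_j-\Phi_j(f,\cdot)-N^{-1/2}\mathbb Z_N\big\|_I\prec N^{-1/2-\eta}+N^{(j+s)\eta}k_0^{-a_*},
\end{equation}
where $\mathbb Z_N$ is the linear interpolation of $p\mapsto\sqrt N\int S_{k_*}J_{\hat f,p}\,d(P'-P)$.

For distinct grid points $p,p'$ and large $q$, Proposition~\ref{pro:first} and Rosenthal's inequality give
\[
\E|\mathbb Z_N(p)-\mathbb Z_N(p')|^q\le C\big(|p-p'|^{\alpha q}+N^{1-q/2}\big)\le C|p-p'|^2 .
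\]
The variances of $\mathbb Z_N(p)$ are bounded. By Kolmogorov's criterion, $\mathbb Z_N$ is tight in $C(I)$, uniformly in $f$. Since $k_0^{-a_*}\le CN^{-\theta_j}$, part (i) follows.

If $s>s_j(d)$, then $a_*>\mu$, and for small $\eta$ the error in \eqref{eq:rep} is $o(N^{-1/2})$. By Proposition~\ref{pro:first} and \eqref{eq:Jtail}, both $J_{\hat f,p}$ and $S_{k_*}J_{\hat f,p}$ converge to $J_{f,p}$ in $L^2$, in probability. The finite-dimensional laws of $\mathbb Z_N$ therefore converge to those of $\mathbb G_f$. The covariance of $\mathbb G_{\hat f}$ converges for the same reason, and its tightness follows from \eqref{eq:incr}. This proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:test}}

For part (i), reject when $\sup_I(\widehat\Phi_{j,\Yb}-\widehat\Phi_{j,\Xb})>\delta/2$ and apply Theorem~\ref{thm:est}.

For part (ii), it suffices to find two priors that are asymptotically supported on the null and on the alternative, and whose mixtures are at total variation distance $o(1)$. We give one construction for each term of \eqref{eq:theta}.

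Let $f_0$ be the uniform density on $B$. Its potential is $\varphi_0(x)=|x|^{d+1}/(d+1)$, and $\mathrm M_{f_0}(p)=p^{1/d}$. Fix $p_*$ in the interior of $I$ and put $r_*=p_*^{1/d}$. If $u$ is smooth, supported in a fixed thin annulus about $\{|x|=r_*\}$, and small in $C^{2+s}$, then
\[
f^u=g\big(\nabla(\varphi_0+u)\big)\det D^2(\varphi_0+u)
\]
is a density in $\cP(s,L_0)$ with center-outward distribution function $F^u=\nabla(\varphi_0+u)$. A modification of $u$ that is compactly supported in a ball changes neither the image of that ball under $F^u$ nor its mass. All the densities below tend to $f_0$ uniformly. Their distribution functions therefore converge locally uniformly, and Assumption~\ref{as:2} holds for large $N$ and $L_0$.

Given a small $\ell$, choose $M\asymp\ell^{1-d}$ disjoint balls $B_\nu$ of radius $\ell$, with centers $x_\nu$ on $\{|x|=r_*\}$. Fix a radial function $\chi\in C_c^\infty(B)$ with $0\le\chi\le\chi(0)=1$, and put $\chi_\nu(x)=\chi((x-x_\nu)/\ell)$.

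\medskip
\noindent\textbf{The first term.} Fix a nonzero radial $u$. The contribution functions of $f^{\tau u}$ and $f_0$ differ by an amount of order $\tau$ on $I$, and the $\chi^2$ distance between the densities is $O(\tau^2)$. Compare $(f_0,f_0)$ with $(f_0,f^{\tau u})$, where $\tau=\pm C\delta_N$. This proves the claim when $\sqrt N\delta_N\to0$.

\medskip
\noindent\textbf{The second term.} Take $\ell=N^{-2/(4s+d+1)}/\log N$. Group the balls in pairs $(\nu,\nu')$, and attach an independent uniform sign $\xi_\nu$ to each pair. Put
\[
u=c\,\ell^{2+s}\sum_{\rm pairs}\xi_\nu(\chi_\nu-\chi_{\nu'}),\qquad f_\xi=f_0+\partial_\tau f^{\tau u}\big|_{\tau=0}.
\]
Then $f_\xi=f_0+\sum\xi_\nu h_\nu\in\cP(s,L_0)$. The $h_\nu$ have disjoint supports and integral zero, and $\int h_\nu^2\le C\ell^{2s+d}$. The usual computation for such mixtures \cite{IS} gives
\[
1+\chi^2\big(\E_\xi f_\xi^{\otimes N},f_0^{\otimes N}\big)\le\cosh(CN\ell^{2s+d})^M\le\exp(CN^2\ell^{4s+d+1})\to1 .
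\]
We show that $(f_0,f_\xi)$ lies in $H_1^j(c\ell^{2s+j})$ for every $\xi$.

The densities $f_\xi$ and $f^u$ agree outside the balls, give each ball the same mass, and differ by $O(\ell^{2s})$. Use the comparison between the Wasserstein distance $W_2$ and the $H^{-1}$ norm \cite{Peyre}, together with Poincar\'e's inequality on each ball. This gives $W_2^2(f_\xi,f^u)\le C\ell^{4s+3}$.

Next we use a standard stability argument \cite{Gigli,MBNW}. Let $\varphi^u=\varphi_0+u$, let $\psi^u$ be its conjugate, and put $\mathsf D(z,x)=\psi^u(z)+\varphi^u(x)-z\cdot x$. Since $D^2\varphi^u\le C$,
\[
c|z-F^u(x)|^2\le\mathsf D(z,x),\qquad\mathsf D(F^u(x'),x)\le C|x-x'|^2 .
\]
The optimal coupling of $\Ud$ and $f_\xi$ minimizes the integral of $\mathsf D$. Hence
\[
\int|F_{f_\xi}-F^u|^2f_\xi\le CW_2^2(f_\xi,f^u)\le C\ell^{4s+3}.
\]
On the other hand, $|F^u|-|x|^d=\partial_ru+O(|\nabla u|^2)$. This function is supported in the balls, is at most $\ell$ in absolute value, and has squared $L^2$ norm of exact order $\ell^{2s+3}$. Let $\Yb$ have density $f_\xi$, and put $U=|\Yb|^d$ and $U'=|F_{f_\xi}(\Yb)|$. By the triangle inequality,
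\begin{equation}\label{eq:UU}
\E(U-U')^2\le C\ell^{2s+3},\qquad\E\big[\min(|U-U'|,\ell)^2;\ |U-p_*|\le C\ell\big]\ge c\ell^{2s+3}.
\end{equation}

The linearization of $u\mapsto f^u$ commutes with rotations, and $u$ has mean zero on every sphere about the origin. So $|\Yb|$ has the same law as under $f_0$, and both $U$ and $U'$ are uniform on $(0,1)$. It follows that
\begin{align*}
\Gamma(p):=\mathbb M_{f_\xi}(p)-\mathbb M_{f_0}(p)
&=\E\big[(U^{1/d}-p^{1/d})(\mathbf 1_{\{U'\le p\}}-\mathbf 1_{\{U\le p\}})\big]\\
&=\E\big[\,|U^{1/d}-p^{1/d}|\,;\ p\text{ lies between }U\text{ and }U'\big]\ \ge0 .
\end{align*}
For $p\in I$ we have $|U^{1/d}-p^{1/d}|\asymp|U-p|$. Integrating in $p$ and using \eqref{eq:UU}, we obtain
\[
\int_I\Gamma\le C\ell^{2s+3},\qquad\int_{|p-p_*|\le C\ell}\Gamma\ge c\ell^{2s+3}.
\]
By the second bound, $\Gamma(p)\ge c\ell^{2s+2}$ at some $p$ near $p_*$, which is the claim for $j=2$. By the first bound, there is $p'\in[p-C'\ell,p]$ with $\Gamma(p')\le\Gamma(p)/2$. Hence $\Gamma'=\mathrm M_{f_\xi}-\mathrm M_{f_0}\ge c\ell^{2s+1}$ somewhere between $p'$ and $p$, which is the claim for $j=1$.

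\medskip
\noindent\textbf{The third term.} We may assume that $(s+1)(s+j)/(2s+d)<1/2$. We use priors with matching moments, as in \cite{LNS,CL}. For a small $\eta>0$, put
\[
\ell=N^{-(1+2\eta)/(2s+d)},\qquad b=c\,\ell^{1+s}.
\]
Choose $\eta$ so small that $N\ell^d$ grows like a power of $N$, and that $b^{j+s}$ is of larger order than both $N^{-1/2}$ and $N^{-(s+1)(s+j)/(2s+d)-\epsilon}$. Fix a nonzero $G\in C_c^\infty((-1,0))$ with $G\ge0$, and define
\[
v(x)=c\,b^{2+s}G\Big(\frac{|x|-r_*}{b}\Big),\qquad u_\nu(x)=d\,r_*^{d-1}\,b\,(|x|-r_*)\chi_\nu(x).
\]
The function $v$ is the ripple, and $u_\nu$ moves the contour inside $B_\nu$. For $\tau\in[0,1]$ and $\xi\in[-1,1]^M$, let $f_{\tau,\xi}=f^u$ with $u=\tau v+\sum\xi_\nu u_\nu$. This $u$ is small in $C^{2+s}$ when $c$ is small.

\emph{Step 1: the effect of the ripple.} Write $Q=\nabla\psi$ for the quantile function of $f_{\tau,\xi}$. By conjugacy, $\partial_\tau\psi=-v\circ Q$. The support of $v$ has volume $O(b)$, so integration by parts gives
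\[
\partial_\tau\mathbb M_{f_{\tau,\xi}}(p)=-\int_{pB}g\,\frac{Q}{|Q|}\cdot\nabla(v\circ Q)
=-\int v(Q(p\omega))\,\frac{\omega\cdot Q(p\omega)}{|Q(p\omega)|}\,d\omega+O(b^{3+s}).
\]
Let $x=Q(p_*\omega)$. Since $|\nabla u|\le Cb$, we have $x=r_*\omega+O(b)$. Since $b=o(\ell)$, the equation $|\nabla\varphi_0(x)+\nabla u(x)|=r_*^d$ then yields
\[
(|x|-r_*)/b=-\sum_\nu\xi_\nu\chi_\nu(r_*\omega)+o(1).
\]
Therefore, uniformly in $\xi$ and for a constant $c_1>0$,
\begin{equation}\label{eq:ripple}
\mathbb M_{f_{1,\xi}}(p_*)-\mathbb M_{f_{0,\xi}}(p_*)=-c_1b^{2+s}\Big(\ell^{d-1}\sum_\nu\Psi(\xi_\nu)+o(1)\Big),
\qquad\Psi(a)=\int_{\R^{d-1}}G\big(-a\chi(y,0)\big)\,dy .
\end{equation}
At $p'=p_*-Cb$ the same difference is zero, because the quantile regions of order $p'$ miss the support of $v$.

The continuous function $\Psi$ vanishes on $[-1,0]$ and satisfies $\Psi(1)>0$, so it is not a polynomial. Fix an integer $n>2/\eta$. By the Hahn--Banach theorem, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with the same first $n$ moments and with $\int\Psi\,d\pi_0\ne\int\Psi\,d\pi_1$.

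Let $\bar\Phi_j^{\tau,i}(p)$ be the mean of $\Phi_j(f_{\tau,\xi},p)$ when $\xi\sim\pi_i^{\otimes M}$. By \eqref{eq:ripple}, the function $(\bar\Phi_2^{1,0}-\bar\Phi_2^{1,1})-(\bar\Phi_2^{0,0}-\bar\Phi_2^{0,1})$ has absolute value at least $cb^{2+s}$ at $p_*$, and it vanishes at $p'$. Its derivative thus has absolute value at least $cb^{1+s}$ somewhere in between. Hence, for either value of $j$, there are $\tau\in\{0,1\}$ and $\bar p\in I$ such that, after relabelling the priors if necessary,
\begin{equation}\label{eq:gap}
\bar\Phi_j^{\tau,0}(\bar p)-\bar\Phi_j^{\tau,1}(\bar p)\ge cb^{j+s}.
\end{equation}
We fix this $\tau$ from now on.

\emph{Step 2: the two hypotheses.} The term $\xi_\nu u_\nu$ changes $Q$ by $O(b)$, and only on the set $F^{\tau v}(B_\nu)$. These sets are disjoint and have diameter $O(\ell)$. So $\mathrm M_{f_{\tau,\xi}}(p)$ is a constant plus $M$ independent terms of size $O(b\ell^{d-1})$. It is Lipschitz in $p$ on $I$, and it equals $p^{1/d}$ when $|p-p_*|\ge C\ell$. Hoeffding's inequality on a grid of mesh $1/N$ shows that, under either prior and with probability tending to one,
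\[
\sup_{0<p<1}\big|\mathrm M_{f_{\tau,\xi}}(p)-\bar\Phi_1^{\tau,i}(p)\big|\le b\,\ell^{(d-1)/2}\log N+C/N=o(N^{-1/2}).
\]
Let $\vartheta$ be a fixed smooth function with values in $[0,1]$, supported in $I$ and equal to one near $p_*$. Let $\Yb$ be spherically symmetric, with $|\Yb|$ having quantile function $\bar\Phi_1^{\tau,0}-N^{-1/2}\vartheta$. This function is a small $C^{1+s}$ perturbation of $p^{1/d}$, supported in $I$. So $f_\Yb\in\cF$, and the function equals $\mathrm M_{f_\Yb}$.

Let $\Xb$ have density $f_{\tau,\xi}$. Under $\pi_0^{\otimes M}$, with probability tending to one, we have $\Xb\succeq^1\Yb$ and hence also $\Xb\succeq^2\Yb$. Under $\pi_1^{\otimes M}$, by \eqref{eq:gap}, the pair lies in $H_1^j(cb^{j+s}/2)$ with probability tending to one.

\emph{Step 3: indistinguishability.} The law of $\Yb$ is the same under both priors. The masses of the balls $B_\nu$ and the density of $\Xb$ outside them do not depend on $\xi$. Condition on which observations fall in each ball. With probability tending to one, all the counts satisfy $N_\nu\le CN\ell^d$. Under this conditioning, both mixtures are products over the balls.

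Let $q_a$ be the conditional density on $B_\nu$ when $\xi_\nu=a$. By the formula for $f^u$, it extends holomorphically to complex $a$ with $|a|\le c\ell^{-s}$. There it satisfies $\int q_a=1$ and $|q_a/q_0-1|\le C|a|\ell^s$. We have $N^\eta=(N\ell^{2s+d})^{-1/2}=o(\ell^{-s})$. So for $|a|\le N^\eta$,
\[
\big\|q_a^{\otimes N_\nu}\big\|_{L^1}^2\le\Big(\int\frac{|q_a|^2}{q_0}\Big)^{N_\nu}\le\exp\big(CN\ell^{2s+d}|a|^2\big)\le C .
\]
By Cauchy's inequality, the $l$-th Taylor coefficient of $a\mapsto q_a^{\otimes N_\nu}$ has $L^1$ norm at most $CN^{-l\eta}$. The coefficients with $l\le n$ contribute equally to the two mixtures. Hence the mixtures on one ball differ by $O(N^{-n\eta})$ in total variation. Summing over the $M\le N$ balls gives a total of $O(N^{1-n\eta})\to0$. This completes the proof.\qed

\end{document}
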